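\documentclass[12pt,notitlepage]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newcommand{\myparagraph}[1]{\smallskip\noindent{\bf #1.}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{Parallel Construction of Wavelet Trees\\ with Entropy-Bounded Work}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With $\Theta(\log n)$-bit words, the wavelet tree of $n$ symbols from an alphabet of size $\sigma\le n$ can be built sequentially in $O(n+n\log\sigma/\sqrt{\log n})$ work, and the published algorithms of polylogarithmic depth do more work than this. We replace $\log\sigma$ by the empirical entropy $H_0\le\log\sigma$, and we also enlarge the denominator. For every fixed $0\le\gamma<1/4$, we construct the standard wavelet tree, or one of any prescribed binary shape of height $O(\log n)$, in
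\[
O\Big(n+\frac{nH_0}{\sqrt{\log n}\,(\log\log n)^{\gamma}}\Big)
\]
work and $O(\log n)$ depth. The algorithm is deterministic and uses concurrent writes and polynomial space. For the standard tree, the same work bound with $\log\sigma$ in place of $H_0$ is obtained deterministically without concurrent writes, in linear space and $O(\log^{3/2}n)$ depth. The bounds for $\gamma>0$ use a theorem on Walsh--Hadamard circuits from a recent preprint. The bounds for $\gamma=0$ do not.
\end{abstract}

\section{Introduction}

The \emph{wavelet tree} of Grossi, Gupta, and Vitter~\cite{GGV} represents a sequence by a tree of bitstrings, and answers access, rank, and select queries by following a path in that tree. It is a basic component of compressed text indexes and of range searching structures~\cite{Navarro}.

For a sequence of length $n$ over an alphabet of size $\sigma\le n$, Babenko et al.~\cite{BGKS} and Munro et al.~\cite{MNV} build the tree in $O(n+n\log\sigma/\sqrt{\log n})$ sequential work.\footnote{Logarithms are in base 2, and words have $\Theta(\log n)$ bits throughout.} They pack short pieces of the symbols into words, as Chan and P\u{a}tra\c{s}cu~\cite{CP} did for counting inversions. (For packed input over a small alphabet the additive $n$ can be avoided~\cite[Proposition~5.8]{KK}. We do not treat that setting.) Earlier parallel algorithms take $O(n\log\sigma)$ work~\cite{Shun15,Fuentes,Labeit}. Shun~\cite{Shun} lowered this to $O(n\log\log n\lceil\log\sigma/\sqrt{\log n\log\log n}\rceil)$ work at depth $O(\log n\log\sigma)$, using randomization or super-linear space. He also matched the sequential work at depth $O(\sigma^\epsilon+\log n)$, and asked whether it can be matched at polylogarithmic depth for every $\sigma$.

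This paper gives algorithms of polylogarithmic depth whose work is below the sequential bound. Fix $0\le\gamma<1/4$, and let
\[
\tau=\Theta\big(\sqrt{\log n}\,(\log\log n)^\gamma\big).
\]
Our main algorithm (Theorem~\ref{thm:main}) takes $O(n+nH_0/\tau)$ work and $O(\log n)$ depth, where $H_0\le\log\sigma$ is the empirical entropy of the sequence. It is deterministic and is not told the symbol frequencies. Like the deterministic version of Shun's algorithm, it uses concurrent writes and super-linear space. For $\gamma>0$, all of our bounds rely on a circuit bound from a preprint of OpenAI~\cite{OpenAI}, stated here as Theorem~\ref{thm:wht}. The case $\gamma=0$ is independent of that preprint and already answers Shun's question.

In the worst case we save a factor of $(\log\log n)^\gamma$ over the sequential bound. On compressible input the saving can be a power of $\log n$. For example, if $\sigma=n^{\Omega(1)}$ and $H_0=O(\sqrt{\log n})$, the bound drops from $O(n\sqrt{\log n})$ to $O(n)$, which is optimal because the standard tree occupies $\Theta(n)$ words. A dependence on $H_0$ is to be expected for a Huffman-shaped tree, which has at most $n(H_0+1)$ bits. Here the shape is prescribed, and the standard tree has $n\lceil\log\sigma\rceil$ bits whatever the entropy is. We first build a tree whose shape suits the input, and then convert it to the prescribed shape, spending constant work per output word plus a lower-order term.

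The algorithm also adapts to local statistics. On a Burrows--Wheeler transform, $H_0$ can be replaced by the $k$th order entropy of the text, provided that $\sigma^{k+1}\le n/\sqrt{\log n}$. We further give versions without concurrent writes, and a worst-case bound for wavelet matrices. Table~\ref{tab} compares the bounds for wavelet trees.

Several ingredients come from earlier work. Big nodes are from~\cite{BGKS,MNV}, and Shun~\cite{Shun} obtains them by parallel sorting. Packed sorting on parallel machines was developed in~\cite{AH,HS}. Li, Li, and Liu~\cite{LLL} combined columnsort with coded transposition to sort in external memory, and Marques Domingues~\cite{MD} transposes words by Walsh--Hadamard transforms. Replacing heavy paths by weight-biased trees goes back to~\cite{ST}, and is used to obtain short codewords in~\cite{AGKR}. We add the conversion of bitstrings between the two shapes, a way to count symbols within the entropy bound, and a schedule of logarithmic depth for the whole construction.

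\begin{table}[t]
\centering\footnotesize
\def\arraystretch{1.3}
\begin{tabular}{llll}
\toprule
Algorithm & Work & Depth & Remarks\\
\midrule
\cite{BGKS,MNV} & $O(n+\frac{n\log\sigma}{\sqrt{\log n}})$ & -- & sequential\\
\cite{Shun} & $O(n\log\log n\lceil\frac{\log\sigma}{\sqrt{\log n\log\log n}}\rceil)$ & $O(\log n\log\sigma)$ & random or large space\\
\cite{Shun} & $O(n+\frac{n\log\sigma}{\sqrt{\log n}})$ & $O(\sigma^\epsilon+\log n)$ & fixed $\epsilon>0$\\
\midrule
Theorem~\ref{thm:main} & $O(n+nH_0/\tau)$ & $O(\log n)$ & CW, polynomial space\\
Theorem~\ref{thm:crew}(a) & $O(n+n\log\sigma/\tau)$ & $O(\log n\lceil\frac{\log\sigma}{\tau}\rceil)$ & no CW, linear space\\
Theorem~\ref{thm:crew}(b) & $O(n+nH_0/\tau)$ w.h.p. & $O(\log^2n/\tau)$ & no CW, randomized\\
\bottomrule
\end{tabular}
\caption{Bounds for constructing the standard wavelet tree. CW means concurrent writes. Here $\tau=\Theta(\sqrt{\log n}(\log\log n)^\gamma)$ for a fixed $0\le\gamma<1/4$, and $\gamma>0$ relies on Theorem~\ref{thm:wht}.}
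\label{tab}
\end{table}

\section{Preliminaries}\label{sec:prelim}

Costs are measured in the work-depth model~\cite{JaJa}, with unit-cost arithmetic, shifts, and Boolean operations on words. Concurrent reads are always allowed. Where concurrent writes are allowed, an arbitrary writer succeeds, and our output does not depend on which one. We put $w=\lceil\log n\rceil$ and assume that $n$ exceeds a suitable constant.

The input $S$ has $n$ symbols from $\{0,\ldots,\sigma-1\}$, where $2\le\sigma\le n$. Let $s=2^{\lceil\log\sigma\rceil}$. A \emph{shape} is a full binary tree with at most $s$ leaves, in which every symbol labels a leaf of its own. The \emph{standard} shape is the complete tree with $s$ leaves, with symbol $c$ at leaf number $c$. For a node $v$, let $S_v$ be the subsequence of $S$ formed by the symbols below $v$. For internal $v$, the bitstring $B_v$ records for each element of $S_v$ whether it lies below the left child (0) or the right child (1). The \emph{wavelet tree} consists of the shape and these bitstrings, with constant-time rank and select on each. Nodes with empty $S_v$ may be discarded at the end.

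If symbol $c$ occurs $n_c$ times in a string $F$, then $|F|H_0(F)=\sum_c n_c\log(|F|/n_c)$. We write $H_0$ for $H_0(S)$. By concavity of entropy,
\begin{equation}\label{eq:super}
|F|H_0(F)+|F'|H_0(F')\le |FF'|H_0(FF').
\end{equation}

\myparagraph{Parameters} We may take $\gamma$ to be rational. Let $m=\lfloor(\log w)/8\rfloor$ and $d=2^m\le w^{1/8}$. Let $\tau$ be the least multiple of $m$ that is at least $\sqrt w\,m^\gamma$, and let $N=2^\tau$. Then $N=n^{o(1)}$, $N=w^{\omega(1)}$, and
\begin{equation}\label{eq:par}
\tau^2=\Theta(wm^{2\gamma}),\qquad \tau\log^2w=O(w).
\end{equation}

\myparagraph{Parallel primitives} Prefix sums of $P\le M^2$ integers of $O(\log M)$ bits take $O(P+\sqrt M)$ work and $O(D_M)$ depth. Here $D_M=\log M$ without concurrent writes, and $D_M=\log M/\log\log M$ with them~\cite{CV}. The term $\sqrt M$ comes from padding short inputs with zeros. We use $M=N$ inside a block of $N$ keys, and $M=n$ elsewhere. Calls are batched so that there are $w^{O(1)}$ per block and $w^{O(1)}$ others, so the padding is negligible and we omit it. From~\eqref{eq:par} and $\log\tau=\Theta(\log w)$ we have, in both models,
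\begin{equation}\label{eq:depth}
dm=O(D_N),\qquad (\tau/m)D_N+mD_N+\tau=O(D_n).
\end{equation}

With concurrent writes and polynomial space, the algorithm of Bhatt et al.~\cite{Bhatt} deterministically sorts $P\le n^2$ integers of $O(\log n)$ bits in $O(P\log\log n)$ work and $O(\log n)$ depth. We call this \emph{full sorting}.

In a forest with $O(n)$ nodes and height $O(\log n)$, Euler tours and counting sort list the nodes by depth in $O(n)$ work and $O(\log n)$ depth, without concurrent writes~\cite{JaJa}. A top-down or bottom-up pass then has the same cost.

Finally, succinct constant-time rank and select structures for a packed string of $\Lambda$ bits can be built in $O(\Lambda/\log\Lambda)$ work and $O(\log\Lambda)$ depth, using prefix sums and table lookups~\cite[Theorem~5.1]{Shun}.

\myparagraph{Packed arrays} A function of at most $w/2$ bits that is computable in $O(w)$ steps can be tabulated in $o(n)$ work and $O(\log n)$ depth. We use a constant number of such tables and build them at the start. Parameters of $O(\log w)$ bits, such as field widths, are part of the table index.

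We often need to \emph{concatenate}, which we do much as in~\cite{Shun}. The input consists of $P$ pieces of packed arrays, with $\Lambda$ bits in total, arranged in lists. The output is the concatenation of each list. A constant number of prefix sums discard the empty pieces, find the output offsets of the others, and cut them at output word boundaries into $O(P+\Lambda/w)$ fragments. Each fragment is shifted into place. The fragments of one output word are consecutive and number $O(w)$, and a balanced tree of OR operations combines them. This takes $O(P+\Lambda/w)$ work and $O(D_M+\log w)=O(D_M)$ depth.

Three operations on packed arrays with entries of at most $e\le w/10$ bits follow. We can \emph{map} the entries through a simple function, \emph{filter} them by a simple predicate, or \emph{interleave} two arrays as directed by a bitstring. In each case we form chunks of $\lfloor w/(10e)\rfloor$ entries, handle each chunk by one lookup, and concatenate the results. For interleaving, prefix sums of the numbers of ones in the chunks of the directing bitstring say where to read the two arrays. An operation on $\ell$ entries takes $O(1+\ell e/w)$ work, and a batch of independent operations takes $O(D_M)$ depth.

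\section{Review of Sorting by Coded Transposition}\label{sec:review}

This section adapts ideas of~\cite{LLL,MD} to sort the records held in $d$ words. A \emph{linear circuit} is a sequence of gates, each computing $\lambda u+\mu v$ from two inputs or earlier gates $u,v$ and constants $\lambda,\mu$. The Walsh--Hadamard transform of order $2^m$ maps $(a_x)_{x\in\{0,1\}^m}$ to the values $\hat a_\xi=\sum_x(-1)^{\xi\cdot x}a_x$. We use the following result in the form quoted in~\cite[Section~1.1]{MD}, and do not reprove it.

\begin{theorem}[{\cite[Theorem~5.1]{OpenAI}}]\label{thm:wht}
For every fixed $\alpha>1/2$, the Walsh--Hadamard transform of order $2^m$ has a linear circuit with $O(2^mm^\alpha)$ gates, whose constants are rationals with powers of two as denominators.
\end{theorem}

Taking $\alpha=1-2\gamma$ and reducing modulo 3 gives a circuit over $\mathbb F_3$ with $O(dm^{1-2\gamma})$ gates. For $\gamma=0$ the usual circuit with $dm$ gates is enough. We need only existence, because a smallest circuit can be found by exhaustive search. There are $2^{O(dm^2)}=n^{o(1)}$ circuits over $\mathbb F_3$ with at most $dm$ gates. Testing all of them in parallel on the $d$ unit vectors, and selecting a smallest correct one, takes $n^{o(1)}$ work and $O(d^2m+dm^2)=O(\log n)$ depth. This is done once.

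A \emph{record} has $3\tau$ bits. Let $R$ be the largest power of two with $3\tau R\le w/10$, and call $R$ packed records a \emph{column}. Then $R=\Theta(w/\tau)$ and $2d^2\le R\le\sqrt w$. Since insertion sort handles a column in $O(w)$ steps, a column can be sorted by one table lookup.

\myparagraph{Transposition} Suppose that each of $d$ columns is divided into $d$ equal fields. Index columns and fields by $\{0,1\}^m$, and write $(x,y)$ for field $y$ of column $x$. To move $(x,y)$ to $(y,x)$, we make the three moves
\[
(x,y)\ \longmapsto\ (x,x\oplus y)\ \longmapsto\ (y,x\oplus y)\ \longmapsto\ (y,x).
\]
The first and last stay within columns and take one lookup per column. The middle one sends field $z$ of column $x$ to field $z$ of column $x\oplus z$. To perform it, regard every bit as an element of $\mathbb F_3$, stored in two bits. Apply the transform across the $d$ columns, multiply field $z$ of transformed column $\xi$ by $(-1)^{\xi\cdot z}$, transform again, and divide by $d$, which is invertible in $\mathbb F_3$. This is correct because
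\[
\frac1d\sum_\xi(-1)^{\xi\cdot x}(-1)^{\xi\cdot z}\sum_{x'}(-1)^{\xi\cdot x'}a_{x'}=a_{x\oplus z}.
\]
A gate acts on two strings of at most $w/5$ bits and takes one lookup. So do the scaling of a column and its conversion to or from $\mathbb F_3$. A transposition therefore takes $O(dm^{1-2\gamma})$ steps.

\myparagraph{Columnsort} When $R$ is even, $d$ divides $R$, and $R\ge2(d-1)^2$, the following steps sort an $R\times d$ array into column-major order~\cite{Leighton}. Sort each column, and send its entry number $i$ to column $i\bmod d$. Sort each column, and send its entry number $i$ to column $\lfloor id/R\rfloor$. Sort each column again. Finally, for every two adjacent columns, sort the second half of the left one together with the first half of the right one.

Each of the two sending steps is a permutation within columns followed by a transposition. Everything else takes $O(1)$ lookups and shifts per column. This proves the following.

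\begin{lemma}\label{lem:group}
One processor can sort the records in $d$ columns in $O(dm^{1-2\gamma})$ steps, by distinct keys formed from a constant number of bit ranges of each record.
\end{lemma}

\section{Parallel Wavelet Tree Algorithms}\label{sec:alg}

We first construct $\tau$ levels in linear work, and use this to build a tree with $L$ bits in $O(n+L/\tau)$ work. We then reduce an arbitrary shape to one for which $L$ is governed by the entropy, and show how to obtain the symbol frequencies that the reduction needs.

\subsection{Constructing $\tau$ levels in linear work}\label{sec:band}

To avoid handling many short lists, we use the layout of the wavelet matrix~\cite{CN}, whose close relation to the tree is also exploited in~\cite{FKL}. Let $X_0$ be an array of $\nu\le n$ keys of $\tau$ bits, where bit $t$ has value $2^t$. Let $X_t$ be $X_0$ stably sorted by key modulo $2^t$, and let $W_t$ list bit $t$ of the keys of $X_t$. Thus $X_{t+1}$ is the stable partition of $X_t$ according to $W_t$. Our goal is to compute $W_0,\ldots,W_{\tau-1}$ and the permutation from $X_0$ to $X_\tau$.

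Let $r_0(a)$ and $r_1(a)$ count the zeros and ones before position $a$ of $W_t$. The keys in an interval $[a,b)$ of $X_t$ whose bit $t$ is 0 or 1 move, in order, to the intervals
\begin{equation}\label{eq:nav}
[r_0(a),\,r_0(b))\qquad\text{and}\qquad[r_0(\nu)+r_1(a),\,r_0(\nu)+r_1(b))
\end{equation}
of $X_{t+1}$, respectively. After a prefix sum of the numbers of ones in the words of $W_t$, these intervals can be found in constant time.

Append all-ones keys until the length is a multiple of $N$. They remain at the end of every $X_t$ and are removed afterwards. We cut the array into \emph{blocks} of $N$ keys, solve the problem in all blocks independently, and merge the results.

\myparagraph{Sorting a block} Each key becomes a record containing the key, its index in the block, and a $\tau$-bit tag. Packing the records into columns, and unpacking them at the end, takes $O(N)$ work and $O(R)=O(\tau)$ depth. There are $\tau/m$ stages. Stage $j$ turns the block's array $X_{jm}$ into $X_{(j+1)m}$ by sorting stably on the \emph{digit} formed by bits $jm,\ldots,jm+m-1$.

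In a stage, we divide the block into groups of $d$ consecutive columns and give each group to one processor. The processor sets the tags to the positions within the group, using one lookup per column, and sorts by (digit, tag) with Lemma~\ref{lem:group}. It then finds the $d$ possibly empty runs of equal digits. This takes $O(d)$ lookups, as each lookup finishes a column or a digit value. Concatenating all runs in order of (digit, group) completes the stable sort. There are $N/R$ runs.

A stage thus takes $O(m^{1-2\gamma}N/R)$ work and $O(dm+D_N)$ depth. By~\eqref{eq:par}, the work of all stages is
\[
O\Big(\frac\tau m\cdot m^{1-2\gamma}\cdot\frac{N\tau}{w}\Big)=O(N),
\]
and by~\eqref{eq:depth} their depth is $O(D_n)$.

\myparagraph{The bitstrings of a block} For all $j$ in parallel, map $X_{jm}$ to its packed array of digits. Starting from this array, $m$ rounds of mapping, filtering, and concatenating perform the stable partitions one bit at a time and produce $W_{jm},\ldots,W_{jm+m-1}$. Each round takes $O(Nm/w)$ work, since the entries have only $m$ bits. The total work is $O((\tau/m)N/R+\tau Nm/w)=O(N)$, and the depth is $O(mD_N)=O(D_n)$.

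\myparagraph{Merging the blocks} For $t\le\tau$ and $0\le x<2^t$, the keys congruent to $x$ modulo $2^t$ form an interval of a block's array $X_t$. A block has fewer than $2N$ such intervals, and rule~\eqref{eq:nav}, applied within the block, finds them in $O(N)$ work and $O(\tau)$ depth. The global array $X_t$ is the concatenation of these intervals in order of ($x$, block). For all $t<\tau$ at once, we concatenate the corresponding pieces of the bitstrings. For $t=\tau$ we concatenate the original indices, stored one per word. We obtain the following.

\begin{lemma}\label{lem:band}
Given $\nu\le n$ keys of $\tau$ bits, we can sort them stably and compute $W_0,\ldots,W_{\tau-1}$, with constant-time evaluation of~\eqref{eq:nav}, in $O(\nu+n^{2/3})$ work and $O(D_n)$ depth.
\end{lemma}

The lemma is applied only $w^{O(1)}$ times, so the terms $n^{2/3}$ sum to $o(n)$.

\subsection{Trees with short codewords}\label{sec:short}

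It is useful to build several trees together. In a \emph{forest instance}, $S$ is divided into consecutive \emph{segments}, and each segment has its own shape. The shapes have height at most $h=O(\log n)$ and $O(n)$ nodes in total. The strings $S_v$ and $B_v$ refer to the segment to which $v$ belongs. Let $\ell_i$ be the depth of the leaf of position $i$, so that the bitstrings have total length $L=\sum_i\ell_i$.

A top-down pass gives each leaf a codeword, whose bit $t$ is the direction taken at depth $t$. Codewords fit in $O(1)$ words and are padded with zeros. The \emph{big nodes} of band $j$ are the internal nodes at depth $j\tau$. A \emph{layout} for band $j$ is an array of the $n_j$ positions with $\ell_i>j\tau$, together with an interval for each big node $u$ of that band that lists the positions of $S_u$ in order. The segments themselves give a layout for band 0. Observe that $\sum_jn_j\le n+L/\tau$.

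\myparagraph{Processing a band} Given a layout for band $j$, apply Lemma~\ref{lem:band} to codeword bits $j\tau,\ldots,(j+1)\tau-1$. Then pass the intervals of the big nodes down $\tau$ levels using~\eqref{eq:nav}. By induction on $t$, a descendant $v$ at depth $j\tau+t$ receives an interval of $X_t$ that lists exactly $S_v$, in order. If $v$ is internal and $t<\tau$, the same interval of $W_t$ is $B_v$, and we copy it out. Concatenating the intervals of the internal nodes with $t=\tau$ gives a layout for band $j+1$.

The depth is $O(D_n)$. The work is $O(n_j+n^{2/3})$ plus a constant per node reached. Over all bands this is $O(n+L/\tau)$.

\myparagraph{Starting many bands at once} Processing the bands in order has depth $O(\lceil h/\tau\rceil D_n)$. With concurrent writes we can shorten this chain. Put $g=\lceil\log w\rceil$, and call an internal node a \emph{start node} if its depth is a positive multiple of $g\tau$. A top-down pass links every node to its nearest proper ancestor that is a start node. Each position $i$ follows these links from its leaf, and produces a triple (depth of $u$, $u$, $i$) for every start node $u$ above it. There are at most $L/(g\tau)$ triples, so full sorting takes $O(L/\tau)$ work and $O(\log n)$ depth.

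The sorted triples give layouts for bands $g,2g,\ldots$, whose nonempty intervals are found by comparing neighbors. From each of these layouts, and from that of band 0, we process $g$ consecutive bands. These chains run in parallel, and each has depth $O(gD_n)=O(\log n)$. This proves the following.

\begin{lemma}\label{lem:forest}
All bitstrings $B_v$ and lengths $|S_v|$ of a forest instance can be computed in $O(n+L/\tau)$ work. The depth is $O(\log n)$ with concurrent writes and polynomial space, and $O(\lceil h/\tau\rceil\log n)$ without concurrent writes.
\end{lemma}

\subsection{Changing the shape}\label{sec:shape}

Now suppose that the leaves of a forest instance have positive integer weights, with total $O(n)$ in each tree. Let $q(v)$ be the total weight below $v$. For position $i$, let $q_i$ be the weight of its leaf and $Q_i$ the weight of its root, and put
\[
C=\sum_i\log(Q_i/q_i).
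\]
We show that $L$ can be replaced by $C$ in the work bound. We treat each tree $T$ of the forest as follows, all of them in parallel.

\myparagraph{The auxiliary shape} Call the child of larger weight \emph{heavy}, breaking ties to the left, and call its sibling \emph{light}. Consider a maximal path $v_0,\ldots,v_r$ of heavy edges with $r\ge1$, so that $v_r$ is a leaf. Its \emph{exits} are $e_0,\ldots,e_r$, where $e_t$ is the light child of $v_t$ for $t<r$, and $e_r=v_r$. Their weights sum to $q(v_0)$. Define
\[
\lambda_t=1+\min\big\{\lceil\log(q(v_0)/q(e_t))\rceil,\ \lceil\log(r+1)\rceil\big\}.
\]
Since $2^{-\lambda_t}\le\frac12\big(q(e_t)/q(v_0)+1/(r+1)\big)$, we have $\sum_t2^{-\lambda_t}\le1$.

We build a full binary tree on the exits, called the \emph{selector} of the path, in which $e_t$ has depth at most $\lambda_t$. Put $e_t$ in bucket $\lambda_t$. For $\lambda$ from the largest value down to 1, join the trees of bucket $\lambda$ in pairs, and move the joined trees and any unpaired tree to bucket $\lambda-1$. By induction, bucket $\lambda$ comes to hold $\lceil\sum_{t:\lambda_t\ge\lambda}2^{\lambda-\lambda_t}\rceil$ trees, so bucket 0 ends with exactly one. One processor does this in $O(r)=O(\log n)$ steps, taking integer logarithms by table lookup. The total work is $O(n)$, and every selector has height $O(\log w)$.

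Replace each path by its selector, identifying each exit that is internal in $T$ with the root of the selector of the path that starts there. The result is a shape $U$ on the same leaves. The root of the selector of $v_0,\ldots,v_r$ has the same leaves below it as $v_0$ has in $T$.

Suppose that position $i$ passes through $a$ selectors. Each exit it takes, except possibly the last, is a light child and at least halves the weight. Hence $a\le1+\log(Q_i/q_i)$. Its depth within a selector is at most $2+\log(q(v_0)/q(e_t))$, and these logarithms telescope. Its depth in $U$ is therefore at most
\[
2a+\log(Q_i/q_i)\le3\log(Q_i/q_i)+2.
\]
The same calculation for an arbitrary leaf shows that $U$ has height $O(\log n)$. The auxiliary forest has $L'\le3C+2n$ bits, and Lemma~\ref{lem:forest} constructs them in $O(n+C/\tau)$ work. It remains to recover the bitstrings of $T$.

\myparagraph{Recovering the exits} For a path $v_0,\ldots,v_r$, let $Y$ list the number of the exit taken by each element of $S_{v_0}$. Its length is that of the bitstring at the root of the selector, so the lengths of all the arrays $Y$ sum to at most $L'$.

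We compute $Y$ bottom-up in the selector, with $O(\log w)$ bits per entry. The array at exit $e_t$ consists of $|S_{e_t}|$ copies of $t$. The array at an internal node is obtained by interleaving those of its children, as directed by its bitstring in $U$. All these arrays together have at most $2L'$ entries. The cost is $O(n+L'\log w/w)$ work, in $O(\log w)$ batches.

\myparagraph{Recovering the bitstrings} The elements of $S_{v_t}$ correspond to the entries $y\ge t$ of $Y$, and for $t<r$ those with $y=t$ go to the light child. Filtering $Y$ once per level would take $r$ rounds and $\Theta(\log r)$ operations per output word. We instead halve the path repeatedly and narrow the entries as we go.

Let $J=\lceil\log r\rceil$. For $0\le j\le J$ and each multiple $a$ of $2^j$ with $0\le a<r$, let $Z_{j,a}$ list
\[
\min\{y-a,\,2^j\}\quad\text{for the entries $y\ge a$ of $Y$, in order,}
\]
using $j+1$ bits per entry. Then $Z_{J,0}=Y$. From $Z_{j,a}$ we obtain $Z_{j-1,a}$ by mapping $z$ to $\min\{z,2^{j-1}\}$. If $a+2^{j-1}<r$, we also obtain $Z_{j-1,a+2^{j-1}}$, by keeping the entries $z\ge2^{j-1}$ and subtracting $2^{j-1}$. Finally, $Z_{0,t}$ equals $B_{v_t}$ if the light child of $v_t$ is on the left, and its complement otherwise.

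A path has $\sum_{j\le J}\lceil r/2^j\rceil=O(r)$ arrays, so there are $O(n)$ in the forest. For each $j$, an entry $y$ of $Y$ appears in at most $1+y/2^j$ arrays. It thus accounts for at most
\[
\sum_{j=0}^J(j+1)(1+y/2^j)\le(J+1)^2+4y
\]
bits. The exit numbers $y$ of one position, summed over all the paths it visits, are at most its depth in $T$, which is at most $h$. By~\eqref{eq:par} and $h=O(w)$, the work is
\[
O\Big(n+\frac{L'\log^2w+nh}{w}\Big)=O(n+L'/\tau).
\]
The two recovery steps use $O(\log w)$ batches, each of depth $O(D_n)$. This is $O(\log n)$ with concurrent writes, and $O(\log n\log w)=O(\log^2n/\tau)$ without them. We have shown the following.

\begin{lemma}\label{lem:shape}
Given leaf weights as above, the bitstrings of a forest instance can be computed in $O(n+C/\tau)$ work. The depth is $O(\log n)$ with concurrent writes and polynomial space, and $O(\log^2n/\tau)$ without concurrent writes.
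\end{lemma}

\subsection{Counting the symbols}\label{sec:count}

Cut $S$ into segments of length $s$, the last possibly shorter. Let $f_i$ be the number of occurrences of $S[i]$ in its own segment, and put
\[
x_i=s/f_i\ge1,\qquad E=\sum_i\log x_i.
\]
We need the frequencies of the symbols in every segment. Full sorting would cost $O(n\log\log n)$ work, which is too much when $E$ is small. We therefore first merge duplicates in windows of increasing length. This step uses concurrent writes to give short names to symbols, a standard device in parallel integer sorting~\cite{Bhatt}.

Let $K_j=\min\{s,2^{2^j\tau}\}$, and divide the positions into consecutive \emph{$j$-windows} of length $K_j$. These lengths are powers of two, so the windows are nested and lie within segments. We keep a list of (position, count) pairs in order of position, beginning with all positions and count 1. After stage $j$, the list will contain one pair for each distinct symbol of each $j$-window, giving one of its positions and its frequency there.

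In stage $j$, every pair writes its position to a cell indexed by its $j$-window and its symbol, and then reads back the winner. The cells need no initialization. The \emph{name} of the pair is the offset of the winner in the window, and has at most $2^j\tau$ bits. We stably radix sort a copy of the list by name, using $2^j$ applications of Lemma~\ref{lem:band}. Because the list was in order of position, pairs with the same name and the same window are now consecutive, and these are exactly the pairs with the same winner. Prefix sums add their counts. The winner receives the total, and the other pairs are removed from the original list.

We stop after the first stage $j^*$ with $K_{j^*}=s$ or $2^{j^*}\ge\log w$. If $K_{j^*}=s$, we are done. Otherwise we apply full sorting to the remaining pairs, by (segment, symbol), and add the counts. Lemma~\ref{lem:band} is applied $O(\log w)$ times, so the total depth is $O(\log n)$.

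Let $P_j$ be the number of pairs left after stage $j$. A symbol with frequency $f$ in a segment leaves at most $\min\{f,s/K_j\}$ pairs there, so
\[
P_j\le\sum_i\min\{1,x_i/K_j\}.
\]
Stage 0 costs $O(n)$ work, stage $j+1$ costs $O(2^jP_j)$, and the final sort, if needed, costs $O(P_{j^*}\log w)=O(2^{j^*}P_{j^*})$. Only indices $j$ with $K_j<s$ occur in these bounds, and for them $2^j=(\log K_j)/\tau$. The work is therefore
\[
O\Big(n+\frac1\tau\sum_i\ \sum_{j:K_j<s}\min\{1,x_i/K_j\}\log K_j\Big).
\]
In the inner sum, the terms with $K_j\le x_i^2$ total at most $4\log x_i$, because $\log K_j$ doubles with $j$. Each other term is at most $(\log K_j)/\sqrt{K_j}$, and these total $O(1)$. This proves the following.

\begin{lemma}\label{lem:count}
With concurrent writes and polynomial space, the symbol frequencies of all segments can be computed deterministically in $O(n+E/\tau)$ work and $O(\log n)$ depth.
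\end{lemma}

\subsection{The main algorithm}\label{sec:main}

Let $T$ be the prescribed shape, of height $O(\log n)$. As in the domain decomposition of~\cite{Fuentes,Labeit,Shun}, we give each segment of Section~\ref{sec:count} a copy of $T$. The copies have at most $2s\lceil n/s\rceil=O(n)$ nodes. We compute the frequencies by Lemma~\ref{lem:count}, and let the weight of a leaf be one more than its frequency in its segment. Then $Q_i\le2s$ and $q_i>f_i$, so $C\le E+n$. Lemma~\ref{lem:shape} builds the bitstrings of all copies in $O(n+E/\tau)$ work.

The bitstring of a node of $T$ is the concatenation of those of its copies. We write all of them into one string, in order of (node, segment), and store the offset of each node. This string has between $n$ and $O(n\log n)$ bits, so its rank and select structures take $O(n)$ work and $O(\log n)$ depth to build. A rank or select query on $B_v$ reduces to a constant number of queries on this string.

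It remains to bound $E$. We use the fixed-block argument of K\"arkk\"ainen and Puglisi~\cite{KP}. A segment $G$ contributes $|G|H_0(G)+|G|\log(s/|G|)$ to $E$. The second term vanishes except for the last segment, where it is at most $s$. Now take any factorization $S=F_1\cdots F_p$. At most $p-1$ segments meet more than one factor, and each has $|G|H_0(G)\le s\log\sigma$. Applying~\eqref{eq:super} to the segments that lie inside each factor gives
\[
E\le\sum_{j=1}^p|F_j|H_0(F_j)+(p-1)s\log\sigma+s.
\]
Since $s<2\sigma\le2n$, we obtain our main result.

\begin{theorem}\label{thm:main}
Fix $0\le\gamma<1/4$, where $\gamma>0$ relies on Theorem~\ref{thm:wht}. Let $S$ have length $n$ and alphabet size $\sigma\le n$. Its wavelet tree, of the standard shape or any given shape of height $O(\log n)$, can be constructed together with its rank and select structures in
\[
O\Big(n+\frac{nH_0}{\sqrt{\log n}\,(\log\log n)^\gamma}\Big)
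\]
work and $O(\log n)$ depth, by a deterministic algorithm that uses concurrent writes and polynomial space. For every factorization $S=F_1\cdots F_p$, the same algorithm satisfies this bound with $nH_0$ replaced by $\sum_j|F_j|H_0(F_j)+(p-1)\sigma\log\sigma$.
\end{theorem}

\subsection{Variants}\label{sec:variants}

The results below hold for the same range of $\gamma$, with the same reliance on Theorem~\ref{thm:wht}.

\myparagraph{Burrows--Wheeler transforms} Regard a text of length $n$ as cyclic. For each string $z$ of length $k$, let $F_z$ list the symbols that precede the occurrences of $z$. The $k$th order entropy of the text is given by $nH_k=\sum_z|F_z|H_0(F_z)$. The Burrows--Wheeler transform lists the last symbols of the sorted rotations, so it is a concatenation of permutations of the at most $\sigma^k$ strings $F_z$~\cite{Manzini}. For this factorization, the extra work in Theorem~\ref{thm:main} is $O(\sigma^{k+1}\log\sigma/\tau)=O(\sigma^{k+1}\sqrt{\log n})$. This gives the following.

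\begin{theorem}\label{thm:bwt}
If $S$ is the Burrows--Wheeler transform of a text, the algorithm of Theorem~\ref{thm:main} takes $O(n+nH_k/\tau)$ work, simultaneously for all $k$ with $\sigma^{k+1}\le n/\sqrt{\log n}$.
\end{theorem}

\myparagraph{Avoiding concurrent writes} For the standard shape, apply Lemma~\ref{lem:forest} directly to a single segment, with $L=n\lceil\log\sigma\rceil$, and add rank and select structures as before. The bands are processed in order. Each uses $O(n)$ words, which the next can reuse, and the output has $O(n)$ words.

To keep the entropy bound, we again use a single segment, but we choose the weights by sampling. Draw $t=\lceil\sqrt n\rceil$ positions independently and uniformly. Count the samples of each symbol by comparing all pairs, in $O(n)$ work and $O(\log n)$ depth. Give a leaf weight $1+tz$ if its symbol was drawn $z$ times, so that the total weight is $O(n)$.

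At most $n^{1/4}$ symbols $c$ have frequency $n_c\ge n^{3/4}$. By a Chernoff bound, each of them has weight at least $n_c/2$, except with probability $\exp(-n^{1/4}/8)$. For every other symbol, $\log n\le4\log(n/n_c)$. Hence $C\le4nH_0+O(n)$ with probability $1-\exp(-\Omega(n^{1/4}))$, and Lemma~\ref{lem:shape} applies. Its output is correct for any sample.

\begin{theorem}\label{thm:crew}
Without concurrent writes, the following bounds hold.
\begin{enumerate}
\item[(a)] The standard wavelet tree can be constructed deterministically in $O(n+n\log\sigma/\tau)$ work, $O(\log n\lceil\log\sigma/\tau\rceil)$ depth, and $O(n)$ words of space.
\item[(b)] A wavelet tree of any given shape of height $O(\log n)$ can be constructed by a Las Vegas algorithm in $O(\log^2n/\tau)$ depth and, with high probability, $O(n+nH_0/\tau)$ work.
\end{enumerate}
\end{theorem}

\myparagraph{Wavelet matrices} Reverse the $\lceil\log\sigma\rceil$ bits of every symbol by table lookup. The levels of the wavelet matrix~\cite{CN} are then the strings $W_t$ of Section~\ref{sec:band}, defined for these longer keys. Lemma~\ref{lem:band} takes us from $X_{j\tau}$ to $X_{(j+1)\tau}$ and produces the levels in between. With concurrent writes, we obtain $X_{j\tau}$ directly for each positive multiple $j$ of $g$ with $j\tau<\lceil\log\sigma\rceil$, by full sorting of the pairs (key modulo $2^{j\tau}$, position). The analysis of Section~\ref{sec:short} gives the following.

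\begin{theorem}\label{thm:matrix}
The wavelet matrix can be constructed deterministically in $O(n+n\log\sigma/\tau)$ work. The depth is $O(\log n)$ with concurrent writes and polynomial space, and $O(\log n\lceil\log\sigma/\tau\rceil)$ without concurrent writes.
\end{theorem}

\section{Conclusion}

A wavelet tree of prescribed shape and logarithmic height can be built in logarithmic depth, using concurrent writes and polynomial space, with work governed by the entropy of the input. Theorem~\ref{thm:wht} also takes the worst-case work below the previous sequential bound, though only by a power of $\log\log n$. We do not know whether a power of $\log n$ can be saved on incompressible input. It is also open whether the entropy bound can be achieved deterministically in linear space and polylogarithmic depth, and whether it extends to the wavelet matrix.

\end{document}
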